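# Log-Optimality in Always-On Experimentation by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Always-On experiment, treatments enter and leave while data are being collected. Sandoval, Arbour, Feller, and Jordan test each treatment by betting, and prove that restarting the Universal Portfolio algorithm in every sub-experiment is almost surely log-optimal. We give a short, self-contained proof of their theorem and of its counterpart for repeatedly observed units. The proof uses no numeraire portfolio, no regret bound, and no law of large numbers. It compares the universal portfolio directly with an arbitrary competitor by dealing the observations from the two ends of a deck.

## 1 Introduction

A platform that adds and retires treatments as it runs must accumulate evidence under a design that keeps changing. Sandoval, Arbour, Feller, and Jordan [10] give each treatment a test supermartingale whose bets come from Cover's Universal Portfolio algorithm [2], restarted whenever the design changes. Their main theorem [10, Theorem 4.4] says that, almost surely, no predictable choice of bets has a larger limiting growth rate.

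The established route to such a theorem passes through two intermediaries. A regret bound compares the universal portfolio with the best constant bet in hindsight. That bet does at least as well as the numeraire portfolio, which maximizes the expected logarithmic return. The optimality conditions for this maximization then control the competitor.

We show that both intermediaries can be removed. A competitor who stakes a fraction $\beta$ of her wealth earns, on average, the same as one who stakes everything with probability $\beta$. Deal her observations from the top of a deck when she stakes everything, and from the bottom when she stakes nothing. Whatever her strategy, she ends with the product of the top $k$ cards for some $k$. The wealth of the universal portfolio does not depend on the order of the cards, and by symmetry it controls these products in expectation. The Borel–Cantelli lemma then gives the theorem.

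Section 2 reviews earlier work, and Section 3 sets out the model. Section 4 states the theorem and the one lemma behind it. Their proofs are in Appendices C.1 and C.2. Appendix A discusses the meaning of the limit, and Appendix B treats repeatedly observed units.

## 2 Related Work

**Regret and numeraire portfolios.** Almost-sure optimality of the log-optimal portfolio is classical; see Algoet and Cover [1]. Our final step, from an expected wealth ratio to an almost-sure statement, is the usual one in that literature. Waudby-Smith, Sandoval, and Jordan [12] combine the numeraire property with the regret bound of Cover and Ordentlich [3] to obtain log-optimal tests, and [11] extends this to several arms. The proof in [10] adapts that route to a random sample size through five supporting lemmas. Our one-line exponential moment bound for the sample size appears there within the proof of Lemma E.3. Flynn, Larsson, and Ramdas [5] study general mixtures through laws of large numbers, for a single i.i.d. stream and with constant strategies as the benchmark.

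**Expansions of mixture wealth.** Expanding wealth into all-or-nothing products and evaluating the resulting Beta integrals is an idea of Cover and Ordentlich [3]. Ramdas [9, Lemma 3.2] uses it for a short proof of the regret bound with two assets, and the same symmetric polynomials are central to Ming et al. [8]. Those arguments bound the wealth of *constant* bets on each path. We use the expansion to bound the wealth of *predictable* bets in expectation, which is why no numeraire is needed.

**Predictable sampling.** Drawing from an exchangeable deck in a predictable order preserves its law. This is due to Kallenberg [6] and descends from Doob's optional skipping theorem [4]. We prove the case we need. Giving each action its own supply of observations is also familiar from the stack-of-rewards model for bandits [7]. Our contribution is to combine these devices into a direct proof of log-optimality.

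## 3 Always-On experimentation

As in [10, Section 4], the schedule is fixed. There are $t$ sub-experiments. Sub-experiment $s$ has $n_s$ units, a finite set $\mathcal A_s$ of active treatments, and a control $0$. Its $i$th unit yields the observation $Z_{i,s}=(A_{i,s},Y_{i,s})$, consisting of an assignment and the corresponding potential outcome. Let $\mathcal F_{s-1}$ be generated by the observations made before sub-experiment $s$, and let $\mathcal F_{i,s}$ also include $Z_{1,s},\dots,Z_{i,s}$.

**Assumption 1 (Units).** *Each unit takes part in one sub-experiment. The units' vectors of potential outcomes are i.i.d. with law $\mathsf Q$ and have entries in $[0,1]$.*

**Assumption 2 (Assignments).** *Given $\mathcal F_{s-1}$, the assignments in sub-experiment $s$ are drawn i.i.d., independently of the potential outcomes, from an $\mathcal F_{s-1}$-measurable distribution $\pi_s$ on $\mathcal A_s\cup\{0\}$. Every entry of $\pi_s$ is at least a constant $p_s>0$.*

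These restate Assumptions 1, 2, and 4 of [10] together with its data collection protocol. Assumption 3 of [10] holds automatically for a fixed schedule.

### 3.1 Testing by betting

Throughout, $a$ is a fixed treatment and $\mathcal T=\{s:a\in\mathcal A_s\}$ is nonempty. The null hypothesis is that the effect $\psi=\mathbb E[Y(a)-Y(0)]$ is at most a threshold $\delta\in[-1,1]$. For $s\in\mathcal T$ and $b\in\{a,0\}$, put

$$
\widehat\pi_s(b)=\frac{\pi_s(b)}{\pi_s(a)+\pi_s(0)},\qquad
\widehat\psi_{i,s}=Y_{i,s}\left(\frac{\mathbb 1\{A_{i,s}=a\}}{\widehat\pi_s(a)}-\frac{\mathbb 1\{A_{i,s}=0\}}{\widehat\pi_s(0)}\right),\qquad
g_s(x)=1+\widehat\pi_s(0)x .
$$

Let $\xi_{i,s}=\mathbb 1\{A_{i,s}\in\{a,0\}\}$, and define the return

$$
E_{i,s}=\begin{cases} g_s(\widehat\psi_{i,s})/g_s(\delta)&\text{if }\xi_{i,s}=1,\\ 1&\text{if }\xi_{i,s}=0.\end{cases}
$$

Thus $E_{i,s}=f_s(Z_{i,s})$ for a finite nonnegative function $f_s$ determined by $\pi_s$. The comparator class $\mathcal W(a)$ consists of the processes

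$$
\widetilde W=\prod_{s\in\mathcal T}\widetilde W_s,\qquad
\widetilde W_s=\prod_{i=1}^{n_s}\bigl(1-\beta_{i,s}+\beta_{i,s}E_{i,s}\bigr), \tag{1}
$$

where each bet $\beta_{i,s}\in[0,1]$ is $\mathcal F_{i-1,s}$-measurable. This is the statistic in [10, equation (2)], because units with $\xi_{i,s}=0$ contribute a factor of one. Given the past and $\xi_{i,s}=1$, the return has mean $g_s(\psi)/g_s(\delta)$, so every such process is a test supermartingale under the null.

## 4 Log-Optimality of the Restarted Universal Portfolio

Let $N=\sum_{s\in\mathcal T}\sum_{i\le n_s}\xi_{i,s}$ be the number of units used to test $a$, written $N_a(t)$ in [10]. As in the proof given there, limits are taken along a sequence of experiments indexed by $\underline n=\min_s n_s$, with deterministic sizes and with the schedule and the constants $p_s$ held fixed. The sizes may grow at unrelated rates. The propensities and the competitor's bets may change with $\underline n$, and the experiments may share data in any way.

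**Definition 4.1** ([10, Definition 4.3]). *A process $W\in\mathcal W(a)$ is almost surely log-optimal if every $\widetilde W\in\mathcal W(a)$ satisfies*

$$
\liminf_{\underline n\to\infty}\frac{\log W-\log\widetilde W}{N}\ge0\quad\text{almost surely.}
$$

*The quotient is read as zero when $N=0$.*

Let $F$ be the $\mathrm{Beta}(1/2,1/2)$ distribution. The restarted universal portfolio $W=\prod_{s\in\mathcal T}W_s$ is the process (1) whose bets are

$$
\lambda_{i,s}=\frac{\int\lambda\,L_{i-1,s}(\lambda)\,dF(\lambda)}{\int L_{i-1,s}(\lambda)\,dF(\lambda)},
\qquad\text{where}\quad
L_{i,s}(\lambda)=\prod_{j=1}^{i}(1-\lambda+\lambda E_{j,s}). \tag{2}
$$

**Theorem 4.2** ([10, Theorem 4.4]). *Under Assumptions 1 and 2, the restarted universal portfolio is almost surely log-optimal for every $\mathsf Q$, and in particular for every $\mathsf Q$ in the alternative.*

Appendix C.2 deduces the theorem from the following inequality, which is proved in Appendix C.1.

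**Lemma 4.3.** *Let $Z=(Z_1,\dots,Z_n)$ be exchangeable (for example, i.i.d.), and let $f$ be a finite nonnegative measurable function. Let $\beta_i=\beta_i(Z_1,\dots,Z_{i-1})$ be measurable with values in $[0,1]$. Then*

$$
\mathbb E\left[\frac{\prod_{i=1}^n\bigl(1-\beta_i+\beta_if(Z_i)\bigr)}{M(Z)}\right]\le n+1,
\qquad\text{where}\quad
M(z)=\int_0^1\prod_{i=1}^n\bigl(1-\lambda+\lambda f(z_i)\bigr)\,d\lambda>0 .
$$

Equality holds when $f$ and all the bets are zero. The bound depends on neither $f$ nor the law of the data, so adaptively chosen propensities require no extra work.

## 5 Conclusion

Log-optimality in Always-On experimentation follows from the symmetry of the observations within each sub-experiment. No optimal bet has to be identified, either in the population or in hindsight. Since Lemma 4.3 needs only exchangeability, it also applies to sampling without replacement.

The route through regret and numeraire portfolios remains useful for other purposes. For i.i.d. data it also implies the inequality in Lemma 4.3, and it improves the order to $\sqrt n$ for the prior $F$. It covers other algorithms with sublinear regret, and it gives a two-sided comparison with an oracle. Theorem 4.2 needs none of these refinements.

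## A Further Information on the Limit

The two remarks in this appendix are not used in any proof.

First, the limit can be taken over all sizes of the active sub-experiments at once. At most $(n+1)^t$ vectors $(n_s)_{s\in\mathcal T}$ have total $n$, so the bound (6) below is summable over all such vectors. Theorem 4.2 therefore also holds for a family of experiments indexed by these vectors, as their total tends to infinity.

Second, the limit cannot also range freely over the sizes of the inactive sub-experiments. Take $t=2$, $\mathcal T=\{2\}$, $\delta=0$, and $\pi_2(a)=\pi_2(0)=1/2$. Let $Y(a)=1$ and $Y(0)\sim\mathrm{Bernoulli}(1/2)$, and let the competitor bet $1,0,1,0,\dots$. For even $n_2$, the returns are $2,0,\dots,2,0$ with positive probability. In that case

$$
N=n_2,\qquad \widetilde W=2^{n_2/2},\qquad W=\int(1-\lambda^2)^{n_2/2}\,dF(\lambda)\le1 .
$$

Suppose all experiments are read from one stream of units and randomization seeds. The choices $n_1=n_2,2n_2,\dots$ then give independent second sub-experiments, and almost surely one of them shows this pattern. The limit inferior over all pairs $(n_1,n_2)$ is thus at most $-\tfrac12\log2$. Some indexing convention, such as the one in Section 4, is therefore necessary.

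## B Log-Optimality for Testing Treatment Histories

In [10, Appendix B], the same units take part in every sub-experiment. A unit's potential outcomes are indexed by its current assignment and its previous $\ell$ assignments. Its *stratum* in sub-experiment $s$ is the list of its last $\ell$ observations, or all of them if there are fewer. The following replaces Assumption 1.

**Assumption 3 (Repeated units).** *The units' vectors of potential outcomes are i.i.d. with law $\mathsf Q$ and have entries in $\{0,\dots,m\}$. For each $b\in\mathcal A_s\cup\{0\}$, the law of a unit's outcome under $b$ in sub-experiment $s$, given its own earlier observations, depends only on its stratum.*

This combines Assumptions 1, 5, and 6 of [10]. The Markov condition includes the control, as it does in the proof of Lemma B.1 there.

The transform is now $g_s(x)=m+\widehat\pi_s(0)x$, with $g_s(\delta)>0$. The returns, the class $\mathcal W(a)$, and $N$ are otherwise unchanged. The process $W$ runs a separate copy of (2) in each stratum of each sub-experiment.

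**Theorem B.1** ([10, Theorem B.4]). *Under Assumptions 2 and 3, this process $W$ is almost surely log-optimal for every $\mathsf Q$.*

The proof, in Appendix C.3, uses one deck per stratum.

## C Proofs of the Main Results

### C.1 Proof of Lemma 4.3

*Proof.* Let $D=(D_1,\dots,D_n)$ have the law of $Z$, and regard it as a deck with $D_1$ on top. Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$ and independent of $D$. We construct a copy of $Z$ by dealing. At step $i$, let $Z_i$ be the top remaining card if $U_i<\beta_i(Z_1,\dots,Z_{i-1})$, and the bottom remaining card otherwise.

The dealt sequence has the law of $D$ and is independent of $U$. To see this, fix $U$. Every sequence $z$ of dealt values determines the order in which the positions of the deck were used. Let $C_\sigma$ be the set of $z$ for which this order is the permutation $\sigma$, so that the sets $C_\sigma$ form a partition. By induction on the steps, $D$ is dealt in order $\sigma$ exactly when $D_\sigma=(D_{\sigma(1)},\dots,D_{\sigma(n)})$ lies in $C_\sigma$. For measurable $G$, exchangeability gives

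$$
\mathbb P(Z\in G\mid U)=\sum_\sigma\mathbb P(D_\sigma\in G\cap C_\sigma)=\sum_\sigma\mathbb P(D\in G\cap C_\sigma)=\mathbb P(D\in G). \tag{3}
$$

Put $P_k=f(D_1)\cdots f(D_k)$, with $P_0=1$. If $K$ cards are dealt from the top, then $P_K=\prod_{i:\,U_i<\beta_i}f(Z_i)$. Since $U$ is independent of $Z$, the conditional mean of $P_K$ given $Z$ is $\prod_i(1-\beta_i+\beta_if(Z_i))$. Since $M$ is symmetric, $M(Z)=M(D)$. Hence

$$
\mathbb E\left[\frac{\prod_i(1-\beta_i+\beta_if(Z_i))}{M(Z)}\right]
=\mathbb E\left[\frac{P_K}{M(D)}\right]
\le\sum_{k=0}^n\mathbb E\left[\frac{P_k}{M(D)}\right]. \tag{4}
$$

To evaluate the sum, expand the product in $M$ and use $\int_0^1\lambda^k(1-\lambda)^{n-k}\,d\lambda=\frac1{n+1}\binom nk^{-1}$:

$$
(n+1)\,M(D)=\sum_{k=0}^n\binom nk^{-1}\sum_{|S|=k}\ \prod_{j\in S}f(D_j). \tag{5}
$$

Divide by $M(D)$ and take expectations. By exchangeability, each of the $\binom nk$ subsets of size $k$ contributes $\mathbb E[P_k/M(D)]$ to the inner sum. So the sum in (4) equals $n+1$. ∎

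### C.2 Proof of Theorem 4.2

*Proof.* By (2),

$$
1-\lambda_{i,s}+\lambda_{i,s}E_{i,s}=\frac{\int L_{i,s}\,dF}{\int L_{i-1,s}\,dF}.
$$

These factors telescope, and the density of $F$ is at least $2/\pi>1/2$. Therefore

$$
W_s=\int L_{n_s,s}\,dF\ \ge\ \frac12\int_0^1L_{n_s,s}(\lambda)\,d\lambda .
$$

Fix $\varepsilon>0$. Put $p=\min_sp_s$ and $\rho=1-p(1-e^{-\varepsilon})\in(0,1)$. Given $\mathcal F_{s-1}$, the function $f_s$ is fixed, the observations $Z_{i,s}$ are i.i.d., and each $\xi_{i,s}$ equals one with probability at least $p$. Lemma 4.3 and independence give, respectively,

$$
\mathbb E\bigl[\widetilde W_s/W_s\mid\mathcal F_{s-1}\bigr]\le2(n_s+1),
\qquad
\mathbb E\bigl[e^{-\varepsilon\sum_i\xi_{i,s}}\mid\mathcal F_{s-1}\bigr]\le\rho^{n_s}.
$$

Let $R=\widetilde W/W$ and $n=\sum_{s\in\mathcal T}n_s\ge\underline n$. The tower property yields $\mathbb E[R]\le(2n+2)^t$ and $\mathbb E[e^{-\varepsilon N}]\le\rho^n$. By the Markov and Cauchy–Schwarz inequalities,

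$$
\mathbb P\bigl(R\ge e^{\varepsilon N}\bigr)\le\mathbb E\sqrt{R\,e^{-\varepsilon N}}\le\sqrt{(2n+2)^t\rho^n}\le C\rho^{n/4}, \tag{6}
$$

where $C$ depends only on $t$ and $\rho$. This is summable over $\underline n$. By the Borel–Cantelli lemma, almost surely $\log W-\log\widetilde W>-\varepsilon N$ for all large $\underline n$. Letting $\varepsilon$ run through $1,\frac12,\frac13,\dots$ proves the theorem. ∎

### C.3 Proof of Theorem B.1

*Proof.* Fix $s\in\mathcal T$ and a possible value of the data observed before sub-experiment $s$. Given all potential outcomes, the probability of this value is a constant (a product of propensities) times one indicator per unit. That indicator says that the unit's potential outcomes agree with its own observations. By Bayes' rule, the units remain independent given $\mathcal F_{s-1}$, each conditioned only on its own observations. Assumptions 2 and 3 now show that, given $\mathcal F_{s-1}$, the $Z_{i,s}$ are independent, and identically distributed within each stratum.

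Work conditionally on $\mathcal F_{s-1}$. Let stratum $h$ have $r_h$ units, and let $M_h$ be the function $M$ of Lemma 4.3, with $f=f_s$, applied to its observations. Deal as in Appendix C.1, but give each stratum its own deck and deal each unit's card from the deck of its stratum. Only permutations within strata occur, so (3) still holds.

Write $P_{h,k}$ for the product of $f_s$ over the top $k$ cards of deck $h$. The argument for (4) gives

$$
\mathbb E\left[\frac{\widetilde W_s}{\prod_hM_h}\right]
\le\sum_{(k_h):\ 0\le k_h\le r_h}\mathbb E\left[\prod_h\frac{P_{h,k_h}}{M_h}\right]
=\prod_h\sum_{k=0}^{r_h}\mathbb E\left[\frac{P_{h,k}}{M_h}\right]
=\prod_h(r_h+1).
$$

The first equality uses the independence of the decks, and the second applies (5) to each deck.

Telescoping within strata gives $W_s\ge\prod_h(M_h/2)$. The number of strata is at most the constant $H=\bigl((m+1)\max_j(|\mathcal A_j|+1)\bigr)^\ell$. Hence

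$$
\mathbb E\bigl[\widetilde W_s/W_s\mid\mathcal F_{s-1}\bigr]\le(2n_s+2)^H .
$$

The rest of Appendix C.2 applies with the exponent $t$ replaced by $tH$. ∎
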